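\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\La}{\mathbf{La}}
\begin{document}

\title{A One-Step Convergence Proof for the Consensus Mechanism in Federated Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the convergence bound of Xu, Li, Zhao and Zhang for periodic averaging with consensus on the local gradients. We replace the usual estimate of the agents' disagreement over a whole period by a one-step inequality for a single potential function. The proof needs only standard estimates for one iteration and the addition formula for the tangent. It keeps the original learning-rate condition and gives a smaller noise term. We also show that the original statement, read literally, fails in two cases: when delayed agents contribute zero gradients, and on certain graphs with a large consensus step. Our bound covers both cases in a corrected form, and outside them it implies the original one.
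\end{abstract}

\begin{IEEEkeywords}
Federated Learning, Periodic Averaging, Consensus Algorithm, Potential Function, Convergence Bound
\end{IEEEkeywords}

\section{Introduction}
In federated learning (FL), many agents train a common model by stochastic gradient descent (SGD), and a server saves communication by averaging their parameters only once per period. Between two averagings the agents drift apart. For federated reinforcement learning, Xu \emph{et al.} \cite{Xu22} reduce this drift by letting neighbors run the consensus algorithm \cite{OFM07} on their gradients before each update. Their main theorem bounds the expected gradient norm in terms of the algebraic connectivity of the network.

The proof of that theorem appears in the long version \cite[Theorem 5]{Xu21}, to which we refer in place of the external supplement of \cite{Xu22}. Like the analysis of Wang and Joshi \cite{WJ18}, it writes the disagreement as a sum of all gradients since the last averaging. This sum is split into a mean part and a noise part, the two are bounded separately, and the bounds are summed again over iterations and periods. Stich and Karimireddy \cite{SK19} give a compact treatment of periodic averaging without consensus. It also expands the disagreement back to the last averaging, and it does not yield the constants of \cite{Xu22}.

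This paper removes the expansion. We add to the objective a multiple of the current disagreement, with a weight that depends on the time left until the next averaging. The theorem then follows by telescoping one inequality, as for ordinary SGD. The idea of weights that are computed backwards and vanish at the end of a period comes from the analysis of variance-reduced SGD by Reddi \emph{et al.} \cite{Reddi16}. Our descent estimate for the objective is the standard one \cite{WJ18}. That independent noise sees the whole spectrum of a mixing matrix was used for decentralized SGD by Takezawa \emph{et al.} \cite{TKS26}. The new element, to our knowledge, is the tangent weight, which lets a one-step argument reach the full range of learning rates in \cite{Xu22}.

The paper proceeds in four further sections. Section II describes the method and recalls the original bound. Section III gives the potential function and our theorem. Section IV shows why the original statement needs two corrections, and Section V concludes. All proofs are in the Appendix.

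\section{System Model and Problem Formulation}
There are $m\ge2$ agents with parameters $\theta_k^{(i)}\in\mathbb{R}^d$, all starting from a fixed $\bar\theta_0$. Their mean is $\bar\theta_k$, and their common objective is $F$. Agent $i$ is \emph{active} in $\tau_i$ prescribed iterations of each period of length $\tau$. At iteration $k$ it contributes $g_k^{(i)}$, which is a mini-batch gradient at $\theta_k^{(i)}$ if it is active and $0$ otherwise. Let $p_k$ be the fraction of active agents.

The agents form an undirected graph with neighbor sets $\Omega_i$ and Laplace matrix $\La$, whose eigenvalues are $0=\mu_1\le\dots\le\mu_m$. Fix a consensus step $0<\epsilon<1/(\max_i|\Omega_i|+1)$. Then $E$ rounds of consensus multiply the gradients by the symmetric stochastic matrix $W=(I-\epsilon\La)^E$. With learning rate $\eta>0$, the update of \cite{Xu22} is
\begin{equation}
\theta_{k+1}^{(i)}=\theta_k^{(i)}-\eta\sum_{l=1}^m W_{il}\,g_k^{(l)},
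\end{equation}
after which all parameters are replaced by their mean if $\tau\mid k+1$.

Bold letters denote stacks of $m$ vectors, with the norm $\|\mathbf{x}\|_m^2:=\frac1m\sum_i\|x^{(i)}\|^2$. Define the disagreement $y_k^{(i)}:=\theta_k^{(i)}-\bar\theta_k$, the mean gradient $\bar g_k:=\frac1m\sum_i g_k^{(i)}$, and $Q:=W-\frac1m\mathbf{1}\mathbf{1}^{\top}$. Since the columns of $W$ sum to one,
\begin{equation}
\bar\theta_{k+1}=\bar\theta_k-\eta\bar g_k,\qquad
\mathbf{y}_{k+1}=\begin{cases}\mathbf{0},&\tau\mid k+1,\\ \mathbf{y}_k-\eta Q\mathbf{g}_k,&\text{otherwise}.\end{cases}
\label{dyn}
\end{equation}
The symmetric matrix $Q$ has eigenvalues $0$ and $(1-\epsilon\mu_j)^E$ for $j\ge2$. These lie in $[-1,1]$ because $W$ is stochastic. Hence
\begin{equation}
\|Q\|_{\mathrm{op}}\le1,\qquad
\frac1m\sum_{i,l}Q_{il}^2=\kappa:=\frac1m\sum_{j=2}^m(1-\epsilon\mu_j)^{2E}.
\label{Q}
\end{equation}

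The theorem of \cite{Xu22} is stated under A1 and A2 below, for large $K$ divisible by $\tau$. It asserts that the condition
\begin{equation}
\eta L\Big(\frac{\beta}{m}+1\Big)-1+2\eta^2L^2\tau\beta+\eta^2L^2\tau(\tau+1)\le0
\label{lr}
\end{equation}
implies
\begin{equation}
\frac1K\sum_{k=0}^{K-1}\Ex\|\nabla F(\bar\theta_k)\|^2\le
\frac{2[F(\bar\theta_0)-F_{\inf}]}{\eta K}+\frac{\eta L\sigma^2}{m}
+\eta^2\sigma^2L^2(\tau+1)(1-\epsilon\mu_2)^{2E}.
\label{orig}
\end{equation}

\section{A Potential Function for Periodic Averaging}
We work under the assumptions of \cite{Xu22}, and write $\Ex_k$ for expectation given everything before the sampling at iteration $k$.

\medskip\noindent
\textbf{Assumption 1 (A1).} \textit{The gradient $\nabla F$ is $L$-Lipschitz and $F\ge F_{\inf}$. For each active agent,}
\[
\Ex_k\,g_k^{(i)}=\nabla F(\theta_k^{(i)}),\qquad
\Ex_k\|g_k^{(i)}-\nabla F(\theta_k^{(i)})\|^2\le\beta\|\nabla F(\theta_k^{(i)})\|^2+\sigma^2 .
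\]
\textit{Given the past, different agents sample independently.}

\medskip\noindent
\textbf{Assumption 2 (A2).} \textit{The graph is connected.}

\medskip
Independence is tacit in \cite{Xu22}. It is the source of the factor $1/m$ in \eqref{orig}, since agents sharing one mini-batch would behave as a single agent.

Let $r_k\in\{0,\dots,\tau-1\}$ be the distance from $k$ to the first multiple of $\tau$ that is at least $k$. Our potential function is
\begin{equation}
\Phi_k:=\frac2\eta F(\bar\theta_k)+L^2w_k\|\mathbf{y}_k\|_m^2,\qquad
w_k:=\tau\tan\Big(r_k\arctan\frac1\tau\Big).
\label{pot}
\end{equation}
The weight $w_k$ is the future cost of one unit of disagreement. Each remaining step adds one unit to this cost and also amplifies it. The two effects combine into a discrete form of $f'=1+f^2$, which explains the tangent. This potential gives the following result.

\medskip\noindent
\textbf{Theorem 1 (T1).} \textit{Assume A1, A2 and \eqref{lr}. For every positive multiple $K$ of $\tau$,}
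\begin{equation}
\frac1K\sum_{k=0}^{K-1}p_k\,\Ex\|\nabla F(\bar\theta_k)\|^2\le
\frac{2[F(\bar\theta_0)-F_{\inf}]}{\eta K}+\frac{\eta L\sigma^2}{m}
+\eta^2\sigma^2L^2(\tau-1)\kappa .
\label{new}
\end{equation}
\textit{In particular, \eqref{orig} holds if all agents are always active and $\epsilon(\mu_2+\mu_m)\le2$.}

\medskip\noindent
\emph{Remarks:} Appendix A contains the whole proof. It never compares gradients from different iterations. It therefore needs no orthogonality of noise across time, no Cauchy--Schwarz inequality over a period, and no nested sums. It also replaces $\tau+1$ by $\tau-1$, so the last term vanishes when $\tau=1$.

The two conditions at the end of T1 make explicit what the original argument uses. First, a zero gradient is not unbiased, so imposing A1 on every vector that enters the update amounts to taking $p_k=1$. Second, the proof in \cite{Xu21} uses $\|Q\|_{\mathrm{op}}=(1-\epsilon\mu_2)^E$. For $E\ge1$ this is true only when $\epsilon(\mu_2+\mu_m)\le2$, because otherwise the negative number $1-\epsilon\mu_m$ has the larger modulus. The condition holds on every graph when $\epsilon\le1/(2\max_i|\Omega_i|)$. It also holds for both networks simulated in \cite{Xu22}, where $\mu_m\le m=7$, $\mu_2<2.52$ and $\epsilon<1/5$. The bound \eqref{new} itself needs neither condition.

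\section{Counterexamples}
We now show that neither condition can simply be dropped, so no proof can give \eqref{orig} on the whole range stated in \cite{Xu22}. This section is not used in the proof of T1.

\medskip\noindent
\textbf{Theorem 2 (T2).} \textit{In each of the following cases, there is an instance satisfying A1, A2 and \eqref{lr} for which \eqref{orig} fails for all large multiples $K$ of $\tau$:}
\begin{itemize}
\item[(a)] \textit{$\epsilon(\mu_2+\mu_m)\le2$, but some agents have $\tau_i<\tau$;}
\item[(b)] \textit{all agents are always active, but $\epsilon(\mu_2+\mu_m)>2$.}
\end{itemize}

\medskip\noindent
\emph{Remarks:} The instances are constructed in Appendix B. In (a), idle agents slow the mean, which the weights $p_k$ account for. In (b), the negative eigenvalues of $W$ let through far more noise than $\mu_2$ predicts, which $\kappa$ accounts for. An asymmetric piecewise quadratic objective then turns this noise into bias, as in the lower bounds of Glasgow \emph{et al.} \cite{GYM21}. The graphs in (b) are very large and serve only to delimit the statement.

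\section{Conclusions}
This paper has derived the convergence bound for consensus-based periodic averaging from a one-step inequality, with the original learning-rate condition and a smaller noise term. The same argument gives a valid bound for delayed agents and large consensus steps, where the original statement can fail. A natural next question is whether similar weights simplify the analysis when agents have different objectives.

\appendices
\section{Proof of T1}
We first record two properties of the weights:
\begin{equation}
0\le w_k\le2r_k<\tau^2,\qquad
w_k=\frac{1+w_{k+1}}{1-w_{k+1}/\tau^2}\quad\text{if }\tau\nmid k.
\label{w}
\end{equation}
The first follows from $\arctan(1/\tau)\le1/\tau$ and $\tan x\le2x$ on $[0,1]$. The second is the addition formula for the tangent, since $r_k=r_{k+1}+1$ when $\tau\nmid k$.

Fix $k$, and write $u=\nabla F(\bar\theta_k)$, $\mathbf{y}=\mathbf{y}_k$, $\mathbf{h}=\Ex_k\mathbf{g}_k$, $w=w_{k+1}$ and $\lambda=w/\tau^2$. By A1, for constants $c_l$ and any $z$ determined by the past,
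\begin{equation}
\Ex_k\Big\|z-\sum_l c_lg_k^{(l)}\Big\|^2\le\Big\|z-\sum_l c_lh^{(l)}\Big\|^2+\sum_l c_l^2\big(\beta\|h^{(l)}\|^2+\sigma^2\big).
\label{noise}
\end{equation}

\emph{The objective.} An active agent has $\|u-h^{(i)}\|^2\le L^2\|y^{(i)}\|^2$, that is,
\[
-2\langle u,h^{(i)}\rangle\le-\|u\|^2-\|h^{(i)}\|^2+L^2\|y^{(i)}\|^2 .
\]
An inactive agent has $h^{(i)}=0$, so the same holds without the term $-\|u\|^2$. Smoothness, \eqref{noise} with $z=0$ and $c_l=1/m$, and $\|\frac1m\sum_i h^{(i)}\|\le\|\mathbf{h}\|_m$ now give
\begin{align}
\frac2\eta\Ex_k\big[F(\bar\theta_{k+1})-F(\bar\theta_k)\big]
&\le-\frac2m\sum_i\langle u,h^{(i)}\rangle+\eta L\,\Ex_k\|\bar g_k\|^2\nonumber\\
&\le-p_k\|u\|^2+L^2\|\mathbf{y}\|_m^2+\Big[\eta L\Big(\frac\beta m+1\Big)-1\Big]\|\mathbf{h}\|_m^2+\frac{\eta L\sigma^2}{m}.
\label{obj}
\end{align}

\emph{The disagreement.} If $w>0$, then $\tau\nmid k+1$ and $0<\lambda<1$. Apply \eqref{noise} to each row of $\mathbf{y}-\eta Q\mathbf{g}_k$ and average. By \eqref{Q}, the squared column norms of $Q$ are at most $1$ and have mean $\kappa$, so
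\[
\Ex_k\|\mathbf{y}_{k+1}\|_m^2\le\|\mathbf{y}-\eta Q\mathbf{h}\|_m^2+\eta^2\big(\beta\|\mathbf{h}\|_m^2+\kappa\sigma^2\big).
\]
By convexity and $\|Q\|_{\mathrm{op}}\le1$, the first term on the right is at most $\|\mathbf{y}\|_m^2/(1-\lambda)+\eta^2\|\mathbf{h}\|_m^2/\lambda$. Multiplying by $w=\lambda\tau^2$ gives
\begin{equation}
w\,\Ex_k\|\mathbf{y}_{k+1}\|_m^2\le\frac{w}{1-\lambda}\|\mathbf{y}\|_m^2+\eta^2(\tau^2+\beta w)\|\mathbf{h}\|_m^2+\eta^2\sigma^2\kappa w,
\label{dis}
\end{equation}
which also holds trivially if $w=0$.

\emph{The sum.} Add $L^2$ times \eqref{dis} to \eqref{obj}. The coefficient of $\|\mathbf{h}\|_m^2$ is nonpositive by \eqref{lr}, because $w\le2\tau$. The coefficient of $L^2\|\mathbf{y}\|_m^2$ is $1+\frac{w}{1-\lambda}\le\frac{1+w}{1-\lambda}$. The last fraction equals $w_k$ by \eqref{w} unless $\tau\mid k$, and in that case $\mathbf{y}=\mathbf{0}$. Therefore
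\begin{equation}
\Ex_k\Phi_{k+1}\le\Phi_k-p_k\|\nabla F(\bar\theta_k)\|^2+\frac{\eta L\sigma^2}{m}+\eta^2\sigma^2L^2\kappa\,w_{k+1}.
\label{step}
\end{equation}
Take expectations and sum over $0\le k<K$. Since $\Phi_0=\frac2\eta F(\bar\theta_0)$, $\Phi_K\ge\frac2\eta F_{\inf}$ and $\sum_{k=1}^Kw_k\le2\sum_{k=1}^Kr_k=K(\tau-1)$, we obtain \eqref{new}.

Finally, $\epsilon(\mu_2+\mu_m)\le2$ implies $|1-\epsilon\mu_j|\le1-\epsilon\mu_2$ for all $j\ge2$. Thus $\kappa\le(1-\epsilon\mu_2)^{2E}$, and \eqref{new} with $p_k=1$ implies \eqref{orig}. \hfill$\blacksquare$

\section{Proof of T2}
\emph{Case (a).} Take the complete graph on $m=9$ agents, for which $\epsilon(\mu_2+\mu_m)=18\epsilon<2$. Let $\tau=\tau_1=10$ and $\tau_2=\dots=\tau_9=1$. Let $F(\theta)=\theta^2/2$ on $\mathbb{R}$ with exact gradients, $\bar\theta_0=1$ and $\eta=1/20$. Then $L=1$, $\beta=\sigma=0$, condition \eqref{lr} holds, and the right side of \eqref{orig} is $20/K$.

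Suppose a period starts at $x>0$. While the parameters lie in $[0,x]$, each step lowers each of them by an amount in $[0,\eta x]$, because $W$ is stochastic. As $\eta\tau<1$, they stay in $[0,x]$ for the whole period. The mean therefore falls by at most $\eta x\sum_i\tau_i/m=x/10$ in the period. Hence $\bar\theta_k\ge0.9^n$ throughout the $n$th period. For $K\ge40$, the left side of \eqref{orig} is at least $\frac{10}{K}\sum_{n=1}^40.81^n>24/K$.

\medskip
\emph{Case (b).} We use one classical fact. For every prime power $q$ there is a connected regular graph with $m=(q+1)(q^3+1)$ vertices and degree $D=q(q^2+1)$ whose adjacency matrix $A$ has the distinct eigenvalues $D$, $q-1$ and $-q^2-1$. It is the point graph of a generalized quadrangle of order $(q,q^2)$; see \cite[Sec.~3.1]{PT} and \cite[Sec.~10.8]{GR}.

Take $E=1$ and $\epsilon=1/(D+2)$. Then $1-\epsilon\mu_2=(q+1)\epsilon$ and $\epsilon(\mu_2+\mu_m)=\epsilon(2D+q^2-q+2)$, which exceeds $2$ for $q\ge3$. Each row of $W=\epsilon(2I+A)$ has squared norm $\epsilon^2(D+4)\ge\epsilon$.

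Let $F(\theta)=\theta^2+\theta|\theta|/2\ge0$, so that $F'(\theta)=2\theta+|\theta|$, $L=3$ and $|F'(\theta)|\ge|\theta|$. Add independent standard Gaussian noise to every gradient, so that $\beta=0$ and $\sigma=1$. Choose $\tau=2$, $\eta=1/9$ and $\bar\theta_0=0$. Then \eqref{lr} holds with equality, and the right side of \eqref{orig} is
\[
\frac1{3m}+\frac{(q+1)^2\epsilon^2}{3}=O(q^{-4}).
\]

Let $k$ be odd. Given the past before iteration $k-1$, each $\theta_k^{(i)}$ is Gaussian with variance at least $\eta^2\epsilon$. A symmetric variable $Z$ satisfies $\Ex|c+Z|\ge\Ex|Z|$ for every constant $c$, so $\Ex|\theta_k^{(i)}|\ge\eta\sqrt{2\epsilon/\pi}$. By \eqref{dyn},
\[
(1-2\eta)\,\Ex\bar\theta_k-\Ex\bar\theta_{k+1}=\frac\eta m\sum_i\Ex|\theta_k^{(i)}|\ge\eta^2\sqrt{2\epsilon/\pi}.
\]
It follows that
\[
\Ex F'(\bar\theta_k)^2+\Ex F'(\bar\theta_{k+1})^2\ge\tfrac12\big(|\Ex\bar\theta_k|+|\Ex\bar\theta_{k+1}|\big)^2\ge\eta^4\epsilon/\pi .
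\]
For even $K\ge4$, the sum in \eqref{orig} contains $K/2-1\ge K/4$ disjoint pairs of this kind. Its left side is thus at least $\eta^4\epsilon/(4\pi)$, which is of order $q^{-3}$. For large $q$, \eqref{orig} fails for every such $K$. \hfill$\blacksquare$

\begin{thebibliography}{10}
\bibitem{Xu22} X. Xu, R. Li, Z. Zhao, and H. Zhang, ``Communication-efficient consensus mechanism for federated reinforcement learning,'' arXiv:2201.12718, 2022.
\bibitem{OFM07} R. Olfati-Saber, J. A. Fax, and R. M. Murray, ``Consensus and cooperation in networked multi-agent systems,'' \emph{Proc. IEEE}, vol. 95, no. 1, pp. 215--233, 2007.
\bibitem{Xu21} X. Xu, R. Li, Z. Zhao, and H. Zhang, ``The gradient convergence bound of federated multi-agent reinforcement learning with efficient communication,'' arXiv:2103.13026.
\bibitem{WJ18} J. Wang and G. Joshi, ``Cooperative SGD: A unified framework for the design and analysis of communication-efficient SGD algorithms,'' arXiv:1808.07576, 2018.
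\bibitem{SK19} S. U. Stich and S. P. Karimireddy, ``The error-feedback framework: Better rates for SGD with delayed gradients and compressed communication,'' arXiv:1909.05350, 2019.
\bibitem{Reddi16} S. J. Reddi, A. Hefny, S. Sra, B. P\'oczos, and A. Smola, ``Stochastic variance reduction for nonconvex optimization,'' arXiv:1603.06160, 2016.
\bibitem{TKS26} Y. Takezawa, A. Koloskova, and S. U. Stich, ``Improved convergence analysis of topology dependence in decentralized SGD,'' arXiv:2606.09154, 2026.
\bibitem{GYM21} M. Glasgow, H. Yuan, and T. Ma, ``Sharp bounds for federated averaging (local SGD) and continuous perspective,'' arXiv:2111.03741, 2021.
\bibitem{PT} S. E. Payne and J. A. Thas, \emph{Finite Generalized Quadrangles}, 2nd ed. European Mathematical Society, 2009.
\bibitem{GR} C. Godsil and G. Royle, \emph{Algebraic Graph Theory}. Springer, 2001.
\end{thebibliography}
\end{document}
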